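\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE The Price of Independent Exploration in Bandit Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandit online convex optimization on $\R^n$ when each of the $n\ge2$ coordinates is chosen by a different agent. The agents randomize independently and observe the value of their common cost. The costs are $1$-Lipschitz, are at most one in absolute value at the origin, and have $L$-Lipschitz gradients, with $n/\sqrt T\le L\le\infty$. Both $L$ and the horizon $T\ge n^2$ are known, and the comparator lies in the unit ball. We prove that against an adaptive environment the minimax regret is, up to absolute constants,
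\[
\min\{n^{1/2}T^{3/4},\ L^{1/3}n^{2/3}T^{2/3}\}.
\]
The one-point Gaussian gradient method is therefore optimal for such agents, although a central decision maker can reach the rate $\sqrt T$. We also determine, up to a factor $O(n\log^6T)$, how the regret falls when the agents share $B$ secret bits. Against an oblivious environment the answer is different. There, regret $\tilde O(n^{3/2}\sqrt T)$ is attained without communication or shared randomness, by a procedure that reads $O(\log T)$ bits of each cost but is not computationally efficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

In bandit online convex optimization, a learner repeatedly picks a point and sees only the value of an unknown, time-varying convex cost at that point. The classical method perturbs the current iterate, turns the observed value into a gradient estimate, and takes a gradient step. In dimension $n$ and over $T$ rounds, its regret is $O(n^{1/2}T^{3/4})$ for Lipschitz costs \cite{FKM}, and the exponent of $T$ improves to $2/3$ for smooth costs \cite{ST}. Tatarenko and Kamgarpour \cite{TK} study an unconstrained version with Gaussian perturbations, for which they give the rate $n^{2/3}T^{2/3}$. Their procedure has a property that comes from networks of learning automata \cite{TS}: each coordinate is sampled independently and is updated from its own perturbation and the observed cost. It can thus be run by $n$ agents who never communicate. We ask whether such agents can do better.

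The optimality claim in \cite{TK} refers to the lower bound of Hu et al.\ \cite{Hu}. That bound concerns algorithms that see the costs only through a gradient oracle with prescribed bias and variance, and it does not restrict other uses of the observed values. Indeed, regret of order $\sqrt T$, up to logarithms, is attainable in one dimension \cite{BDKP} and in every dimension \cite{HL,BLE,Fok}. The best published bound is $\tilde O(n^{3/2}\sqrt T)$, due to Bakhtiari et al.\ \cite{BJLR}.\footnote{$\tilde O$ hides powers of $\log T$.} These methods correlate the coordinates of the action, so independent agents cannot run them. On the other side, Rajaraman and Han \cite{RH} prove the lower bound $n^{1/2}T^{3/4}$ for a central decision maker in the window $n^2\lesssim T\lesssim n^{10/3}$. No such bound can hold for a central decision maker at long horizons. Learning without shared randomness has been studied for finitely many arms with collisions \cite{BLPS,Gan}, where Gan \cite{Gan} recently obtained the rate $\sqrt T$ against oblivious adversaries. For convex costs we know of no matching bounds.

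We answer the question for both types of environment, under the assumptions of Section~\ref{sec:problem}.
\begin{enumerate}
\item Against an adaptive environment, the minimax regret of independent agents is of the exact order $\min\{n^{1/2}T^{3/4},L^{1/3}n^{2/3}T^{2/3}\}$ (Theorem~\ref{th:main}). The procedure of \cite{TK}, suitably tuned, attains it. The lower bound holds for every horizon $T\ge n^2$, for arbitrary sampling distributions and update rules, and even if the agents see each other's past actions.
\item With $B$ bits of secret communication or shared randomness, the minimax regret for Lipschitz costs in a fixed dimension is $T/(\sqrt T+\min\{B,T\})^{1/2}$, up to logarithms (Theorem~\ref{th:bits}, which also covers smooth costs). So $\sqrt T$ bits do not improve the rate, and the central rate needs a nearly linear number of bits.
\item Against an oblivious environment, which is the setting of \cite{TK}, independent agents achieve $\tilde O(n^{3/2}\sqrt T)$ (Theorem~\ref{th:obl}). This matches the central guarantee of \cite{BJLR} up to logarithms. The agents still sample from an isotropic Gaussian, whose mean is a deterministic function of the past costs. We prove that this function exists and do not give an efficient way to compute it.
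\end{enumerate}

Our lower bound uses costs with a narrow diagonal valley, outside which the position of the minimizer is masked. Masking of this kind also appears in \cite{RH}, where the learner does not know the valley. Here the valley is known, but independent agents cannot move along it unpredictably without leaving it, and the environment cancels the information in every predictable move. For the oblivious case we use the observed costs as common randomness. By convexity, every round with non-negligible regret makes the observation random. Until many such rounds have occurred the environment may control the agents' state, so we also need a procedure that recovers from any state. Theorem~\ref{th:main} is self-contained, while the upper bounds in Theorems~\ref{th:bits} and~\ref{th:obl} use \cite{BJLR} as a black box.

Section~\ref{sec:problem} sets up the model. Sections~\ref{sec:adaptive}, \ref{sec:bits} and~\ref{sec:obl} prove the three results, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain the cited tools and the remaining proofs.

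\section{Online Optimization Problem for a Team}\label{sec:problem}

\subsection{Problem formulation}

In round $t=1,\dots,T$ the environment chooses $c_t:\R^n\to\R$. At the same time agent $i$ chooses the coordinate $x_t^i$ of $x_t\in\R^n$. Every agent then observes $\hat c_t=c_t(x_t)$. We write $\Hs_t=(x_s,\hat c_s)_{s\le t}$ for the history and $\K$ for the Euclidean unit ball. The letter $C$ denotes absolute constants that may change from line to line.

\begin{defin}
The regret with respect to $u\in\R^n$ is
\[
R_u(T)=\sum_{t=1}^T\big(c_t(x_t)-c_t(u)\big).
\]
The environment is \emph{adaptive} if $c_t$ may depend on $\Hs_{t-1}$ and on its own randomness. It is \emph{oblivious} if $c_1,\dots,c_T$ are fixed in advance. In both cases it knows the agents' policy.
\end{defin}

\begin{assumption}\label{as:lip}
Each $c_t$ is convex and $1$-Lipschitz, and $|c_t(0)|\le1$.
\end{assumption}

\begin{assumption}\label{as:smooth}
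Each $c_t$ has an $L$-Lipschitz gradient. For $L=\infty$ this assumption is void.
\end{assumption}

\begin{assumption}\label{as:range}
The agents know $n$, $T$ and $L$, and $n\ge2$, $T\ge n^2$, $L\ge n/\sqrt T$.
\end{assumption}

\begin{defin}\label{def:policy}
In a \emph{$B$-bit policy}, a coordinator sends the agents a message $s_t$ in round $t$. The message is a function of $\Hs_{t-1}$ and of the coordinator's private randomness, and the environment does not see it. The sequence $S=(s_1,\dots,s_T)$ lies in a fixed set with at most $2^B$ elements. The action $x_t$ is then drawn from a product distribution on $\R^n$ determined by $\Hs_{t-1}$ and $s_1,\dots,s_t$.

A policy is \emph{uncoupled} if $B=0$ and the distribution of $x_t^i$ depends only on $(x_s^i,\hat c_s)_{s<t}$.
\end{defin}

A shared secret key of $B$ bits is the special case in which only $s_1$ is used. Let
\[
\mathcal R_B=\inf_{B\text{-bit policies}}\ \sup_{\text{adaptive environments}}\ \sup_{u\in\K}\ \E R_u(T),
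\]
where the costs satisfy Assumptions~\ref{as:lip} and~\ref{as:smooth}, and an undefined expectation counts as $+\infty$. Our bounds are expressed through the exploration radius
\[
\rho=\max\Big\{\Big(\frac n{\sqrt T}\Big)^{1/2},\Big(\frac n{L\sqrt T}\Big)^{1/3}\Big\}\in(0,1]
\]
and the rate
\begin{equation}\label{eq:Phi}
\Phi_B=\frac{nT}{\sqrt{T\rho^2+\min\{B,T\}}}.
\end{equation}
Since $\min\{\rho^2,L\rho^3\}=n/\sqrt T$, we have
\begin{equation}\label{eq:Phi0}
\Phi_0=\frac{n\sqrt T}{\rho}=T\min\{\rho,L\rho^2\}=\min\{n^{1/2}T^{3/4},\,L^{1/3}n^{2/3}T^{2/3}\}.
\end{equation}

\begin{rem}
In \cite{TK} the tuning does not use $T$ or $L$, no bound on $c_t(0)$ is stated, and it is assumed that $(x,\nabla c_t(x))>0$ outside a ball. Some bound on $c_t(0)$ is needed, because large random offsets would hide everything else. Our upper bounds do not use the condition on $(x,\nabla c_t(x))$, and the costs in our lower bounds satisfy it.
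\end{rem}

\section{Independent Exploration in Adaptive Environments}\label{sec:adaptive}

\subsection{The one-point procedure and a family of hard costs}

The upper bound is attained by the iteration of \cite{TK}. Starting from $\mu_1=0$, let
\begin{equation}\label{eq:alg}
x_t\sim\mathcal N(\mu_t,\sigma^2I),\qquad \mu_{t+1}=\mu_t-\alpha_t\hat c_t\,\frac{x_t-\mu_t}{\sigma^2},
\end{equation}
with
\[
\sigma=\frac\rho{\sqrt n},\qquad \alpha_t=\frac{\rho\sqrt T}{2n(2T-t)}.
\]
This policy is uncoupled. The step sizes increase slightly, which lets us avoid both projections and a separate bound on the iterates.

The hard costs are built from functions of two variables. For $\theta\in\{-1,1\}$ and $|z|\le4$, let
\[
F_0(a,b)=\sqrt{1+a^2+\frac{(a-b)^2}{\rho^2}},\qquad
F_{\theta,z}(a,b)=\sqrt{9+2\theta z+(a-\theta)^2+\frac{(a-b)^2}{\rho^2}}.
\]
The function $F_{\theta,z}$ is minimized at $(\theta,\theta)$ whatever $z$ is. The difference $\Delta_z=F_{1,z}-F_{-1,z}$ vanishes on the line $a=z$. The next lemma says that a nearly independent pair $(a,b)$ either has a large cost under $F_0$ or can be made to learn almost nothing about $\theta$.

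\begin{lem}\label{lem:pair}
For every $|z|\le4$ we have $\Delta_z^2\le32$ on $\R^2$. Let $(a,b)$ have law $P$ and mutual information $I$, and suppose that $\E_PF_0\le2$. Then every median $z$ of $a$ satisfies $|z|\le4$ and
\[
\E_P\Delta_z^2\le6200\,(\rho^2+I).
\]
\end{lem}

Now fix a $B$-bit policy. Let $\pi_t(\cdot\mid\Hs_{t-1})$ be the conditional law of $x_t$ given $\Hs_{t-1}$, obtained by averaging over the posterior of the messages. This kernel is determined by the policy alone. Indeed, given $(\Hs_{s-1},x_s)$, the law of $\hat c_s$ does not depend on the messages, so the environment's factors cancel in Bayes' formula.

Let $m=\lfloor n/2\rfloor$. For $j=1,\dots,m$ define the $j$th pair of $x\in\R^n$ as $(a_j,b_j)=\sqrt{2m}\,(x^{2j-1},x^{2j})$. Let $P_{t,j}$ be its law under $\pi_t(\cdot\mid\Hs_{t-1})$. Call the pair \emph{active} in round $t$ if $\E_{P_{t,j}}F_0\le2$, and in that case let $z_{t,j}$ be the smallest median of $a_j$ under $P_{t,j}$. For $\theta\in\{-1,1\}^m$, environment $\theta$ plays
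\begin{equation}\label{eq:cost}
c_t(x)=\xi_t+\epsilon\,\psi(x)+\frac\epsilon m\sum_{j=1}^mF^{t,j}(a_j,b_j),\qquad
F^{t,j}=\begin{cases}F_{\theta_j,z_{t,j}}&\text{if pair $j$ is active,}\\ F_0&\text{otherwise.}\end{cases}
\end{equation}
Here
\[
\epsilon=10^{-4}\,\Phi_B/T,\qquad \psi(x)=\sqrt{1+\operatorname{dist}(x,\K)^2}-1,
\]
and the $\xi_t$ are independent with density $\nu(y)=2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. As functions of the history, the set of active pairs and the numbers $z_{t,j}$ do not depend on $\theta$.

\begin{lem}\label{lem:regular}
The costs \eqref{eq:cost} satisfy Assumptions~\ref{as:lip} and~\ref{as:smooth}, and $(x,\nabla c_t(x))>0$ for $\|x\|\ge7$.
\end{lem}

Since $\xi_t$ is bounded, we measure information by Hellinger distance. The following is an elementary case of the bounds in \cite{KLS}.

\begin{lem}\label{lem:tv}
Let $\mathrm P$ and $\mathrm P'$ be laws of a sequence $(\chi_1,\dots,\chi_T)$, given by conditional kernels $p_t$ and $p_t'$. Let $h_t=1-\int\sqrt{dp_t\,dp'_t}$, which is a function of $\chi_1,\dots,\chi_{t-1}$. If $\E'\sum_th_t\le1/128$, then $\TV(\mathrm P,\mathrm P')\le1/2$.
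\end{lem}

Lemmas~\ref{lem:pair}--\ref{lem:tv} are proved in Appendix~\ref{app:proofs}.

\subsection{Derivation of the minimax regret}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:lip}--\ref{as:range}, the uncoupled procedure \eqref{eq:alg} satisfies
\[
\E R_u(T)\le(5+3\|u\|^2)\,\Phi_0
\]
for every adaptive environment and every $u\in\R^n$. Conversely, for every $0$-bit policy there are an adaptive environment and a point $u\in\K$ with $\E R_u(T)\ge10^{-6}\Phi_0$. Hence
\[
\mathcal R_0=\Theta\big(\min\{n^{1/2}T^{3/4},\,L^{1/3}n^{2/3}T^{2/3}\}\big)
\]
with absolute constants.
\end{theorem}

We prove the lower bound for all $B$ at once.

\begin{lem}\label{lem:lower}
Under Assumption~\ref{as:range}, $\mathcal R_B\ge10^{-6}\Phi_B$ for every $B\ge0$.
\end{lem}

\begin{proof}
Fix a $B$-bit policy. Let $\mathrm P_\theta$ be the law of $\Hs_T$ in environment $\theta$, and let $(a_{t,j},b_{t,j})$ be the $j$th pair of $x_t$.

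\emph{Step 1: the available correlation.} Let $I_{t,j}$ be the mutual information of $P_{t,j}$. The variables $a_{t,j}$ and $b_{t,j}$ are independent given $\Hs_{t-1}$ and $s_1,\dots,s_t$. By data processing,
\[
\E_\theta I_{t,j}=I(a_{t,j};b_{t,j}\mid\Hs_{t-1})\le I(a_{t,j};s_1,\dots,s_t\mid\Hs_{t-1})\le I\big((x_t,\hat c_t);S\mid\Hs_{t-1}\big).
\]
The chain rule then gives, for every $j$ and $\theta$,
\begin{equation}\label{eq:budget}
\E_\theta\sum_tI_{t,j}\le I(\Hs_T;S)\le B.
\end{equation}

\emph{Step 2: no sign can be learned.} The function $\sqrt\nu$ is absolutely continuous on $\R$, and its derivative has squared $L^2$ norm $\pi^2$. Hence, for every $r\in\R$,
\begin{equation}\label{eq:shift}
1-\int\sqrt{\nu(y)\nu(y-r)}\,dy=\tfrac12\big\|\sqrt\nu-\sqrt{\nu(\cdot-r)}\big\|_2^2\le5r^2.
\end{equation}
Let $\theta$ and $\theta'$ differ only in coordinate $j$. Given $\Hs_{t-1}$, the action $x_t$ has the same law in the two environments. Given also $x_t$, the two laws of $\hat c_t$ are translates of $\nu$. They coincide if pair $j$ is inactive, and otherwise they differ by a shift of size $\frac\epsilon m|\Delta_{z_{t,j}}(a_{t,j},b_{t,j})|$. With $\chi_t=(x_t,\hat c_t)$, Lemma~\ref{lem:pair} and \eqref{eq:shift} give
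\[
h_t\le\frac{5\epsilon^2}{m^2}\min\{32,\ 6200(\rho^2+I_{t,j})\}.
\]
By \eqref{eq:budget}, \eqref{eq:Phi} and $n\le3m$,
\[
\E_{\theta'}\sum_th_t\le31000\,\frac{\epsilon^2}{m^2}\big(T\rho^2+\min\{B,T\}\big)=31000\cdot10^{-8}\,\frac{n^2}{m^2}\le\frac1{128}.
\]
Lemma~\ref{lem:tv} yields $\TV(\mathrm P_\theta,\mathrm P_{\theta'})\le1/2$.

\emph{Step 3: the regret.} Let $u_\theta$ be the point whose $j$th pair is $(\theta_j,\theta_j)$ for each $j$, with last coordinate zero if $n$ is odd. Then $\|u_\theta\|=1$, so $\psi(u_\theta)=0\le\psi(x_t)$. Consider
\[
r_{t,j}=F^{t,j}(a_{t,j},b_{t,j})-F^{t,j}(\theta_j,\theta_j).
\]
If pair $j$ is inactive, then $\E_\theta\{r_{t,j}\mid\Hs_{t-1}\}\ge2-\sqrt2$. If it is active, then $r_{t,j}\ge0$, and $r_{t,j}\ge\sqrt{18}-\sqrt{17}>1/9$ whenever $\theta_ja_{t,j}\le0$. Define the events
\[
E^{\pm1}_{t,j}=\{\text{pair $j$ is inactive in round $t$}\}\cup\{\pm a_{t,j}\le0\}.
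\]
We have shown that
\[
\E_\theta R_{u_\theta}(T)\ge\frac\epsilon{9m}\sum_{t,j}\mathrm P_\theta\big(E^{\theta_j}_{t,j}\big).
\]
The two events $E^{\pm1}_{t,j}$ cover all histories. For $\theta,\theta'$ as in Step 2, it follows that $\mathrm P_\theta(E_{t,j}^{\theta_j})+\mathrm P_{\theta'}(E_{t,j}^{\theta'_j})\ge1/2$. The average of $\E_\theta R_{u_\theta}(T)$ over $\theta$ is therefore at least $\epsilon T/36\ge10^{-6}\Phi_B$. By Lemma~\ref{lem:regular} all these environments are admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bound is the case $B=0$ of the proof above. For the upper bound, write $x_t=\mu_t+\sigma Z_t$, and let $\E_t$ denote expectation given the past and $c_t$. Put
\[
g_t=\hat c_tZ_t/\sigma,\qquad \tilde c_t(\mu)=\E_tc_t(\mu+\sigma Z_t),\qquad V_t=\|\mu_t-u\|^2.
\]
The function $\tilde c_t$ is convex, and differentiating the Gaussian density gives $\E_tg_t=\nabla\tilde c_t(\mu_t)$, as in \cite{NS,TK}. By Assumptions~\ref{as:lip} and~\ref{as:smooth} and by \eqref{eq:Phi0},
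\begin{equation}\label{eq:bias}
\tilde c_t(u)-c_t(u)\le\min\{\sigma\sqrt n,\ Ln\sigma^2/2\}\le\Phi_0/T.
\end{equation}
Assumption~\ref{as:lip} also gives $\hat c_t^2\le4(1+\|u\|^2+V_t+\sigma^2\|Z_t\|^2)$. Since $\E\|Z_t\|^4\le3n^2$ and $\rho\le1$,
\[
\E_t\|g_t\|^2\le\gamma^2(4+\|u\|^2+V_t),\qquad\text{where }\gamma=2n/\rho.
\]
In particular $\E V_t<\infty$, by induction. Expanding $V_{t+1}$ and using convexity, we get
\[
2\big(\tilde c_t(\mu_t)-\tilde c_t(u)\big)\le\frac{V_t-\E_tV_{t+1}}{\alpha_t}+\alpha_t\gamma^2(4+\|u\|^2+V_t).
\]
Now $1/\alpha_t=\gamma(2T-t)/\sqrt T$ for $0\le t\le T$, so $\alpha_t\gamma^2\le\gamma/\sqrt T=1/\alpha_{t-1}-1/\alpha_t$. Therefore
\[
2\,\E\big(\tilde c_t(\mu_t)-\tilde c_t(u)\big)\le\frac{\E V_t}{\alpha_{t-1}}-\frac{\E V_{t+1}}{\alpha_t}+\frac\gamma{\sqrt T}(4+\|u\|^2).
\]
The right-hand sides sum to at most $\gamma\sqrt T(4+3\|u\|^2)=2\Phi_0(4+3\|u\|^2)$. Since $\E_tc_t(x_t)=\tilde c_t(\mu_t)$, adding \eqref{eq:bias} completes the proof.
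\end{proof}

\begin{rem}
The lower bound uses only the conditional independence of $x_t^{2j-1}$ and $x_t^{2j}$. It thus holds already for two agents, one controlling the odd coordinates and the other the even ones. It also holds for any central algorithm whose sampling law, given the history, is a Gaussian with diagonal covariance.
\end{rem}

\section{Limited Communication}\label{sec:bits}

We next show that Lemma~\ref{lem:lower} gives the correct dependence on $T$, $L$ and $B$. Here and in Section~\ref{sec:obl}, $\A_k$ is the central algorithm of \cite{BJLR} for $k$ rounds on $\K$, described in Appendix~\ref{app:support}. We apply it to the functions $f_t=(c_t+3)/6$, which map $\K$ into $[0,1]$. When it plays $v$ and receives a random bit with mean $f_t(v)$, its regret is at most $\Gamma\sqrt k$ with probability at least $1-T^{-4}$, where $\Gamma=Cn^{3/2}\log^5T$. We also fix a $T^{-2}$-net $\X\subset\K$ of $\K$ with $|\X|\le(3T^2)^n$.

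\begin{theorem}\label{th:bits}
Under Assumptions~\ref{as:lip}--\ref{as:range}, for every $B\ge0$,
\[
10^{-6}\,\Phi_B\le\mathcal R_B\le C\,n\log^6(T)\,\Phi_B.
\]
\end{theorem}

In view of \eqref{eq:Phi}, a budget of up to $T\rho^2=\max\{n\sqrt T,(nT/L)^{2/3}\}$ bits improves on procedure \eqref{eq:alg} by at most a constant factor.

\begin{proof}
Only the upper bound remains. We may assume that $B\le T$. If $B\le T\rho^2$, then $\Phi_0\le\sqrt2\,\Phi_B$ and Theorem~\ref{th:main} applies. So let $B>T\rho^2$, in which case $\Phi_B\ge nT/\sqrt{2B}$. Put $k=\lfloor B/(C_0n\log T)\rfloor$ for a large absolute constant $C_0$. If $k<6\log T$, the claimed bound is at least $T$, and playing $0$ suffices. Assume that $k\ge6\log T$.

The coordinator holds one copy of $\A_k$, and its message $s_t\in\X$ is the point that the agents play. Until $k$ training rounds have occurred, each round is a \emph{training} round with probability $p=k/(2T)$, independently of the past. In a training round the coordinator draws the next action $v_t$ of $\A_k$, sends the nearest point of $\X$, and gives $\A_k$ a bit with mean $(\hat c_t+3)/6$. In every other round it sends the point of $\X$ nearest to the mean of the next action of $\A_k$. The message changes at most $2k$ times, so there are at most $(T|\X|)^{2k+1}\le2^B$ message sequences.

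Consider the ideal run in which the bit has mean $f_t(v_t)$ instead of $f_t(s_t)$. The two runs can be coupled so that they coincide with probability at least $1-1/T$. Their expected regrets thus differ by at most a constant, and we analyze the ideal run.

Let $\tau$ be the round of the $k$th training, or $T$ if there is none. Let $\ell_t$ be the mean of $f_t$ under the law of the next action of $\A_k$. The function $f_t$ is chosen independently of whether round $t$ is a training round. Hence, for $u\in\K$,
\[
p\,\E\sum_{t\le\tau}\big(\ell_t-f_t(u)\big)=\E\sum_{\text{training }t}\big(f_t(v_t)-f_t(u)\big)\le\Gamma\sqrt k+1.
\]
By Jensen's inequality, the conditional expectation of $f_t(x_t)$ is at most $\ell_t+T^{-2}$. By the Chernoff bound, $\Pr\{\tau<T\}\le e^{-k/6}\le1/T$. Altogether
\[
\E R_u(T)\le C\,\Gamma T/\sqrt k\le Cn^2\log^6(T)\,T/\sqrt B.\qedhere
\]
\end{proof}

\section{Oblivious Environments}\label{sec:obl}

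The environment \eqref{eq:cost} has to watch the play. If it cannot, the observed costs are known to all agents and are partly unknown to the environment. They can then serve as a correlation device, as signals do in the repeated games of \cite{GT}. The difficulty is that the environment may begin with constant functions. It then dictates every observation and can teach the agents whatever it likes, for a period whose length they do not know. We first make the central algorithm immune to such a period.

In this section $T\ge16$ is a power of $4$. This loses no generality, since we can append zero costs and increase $T$ by a factor of at most four.

\subsection{A procedure that recovers from any state}

We combine several known devices: geometric blocks \cite{DGS}, fixed share \cite{HW}, implicit exploration \cite{Neu}, and restarts paid for by negative regret \cite{HL,BLE}. Regret $\tilde O(n^{5/2}\sqrt T)$ on every interval was obtained by another method in \cite{Liu}.

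The procedure $\mathcal S$ below is central. It plays $v_t\in\K$ and observes a bit $Y_t$. Let
\[
J=1+\log_4T,\qquad\Lambda=\lceil10\log T\rceil,\qquad\eta=T^{-1/2},\qquad G=C_1n^{3/2}\sqrt T\log^6T,
\]
where $C_1$ is a large absolute constant. For the \emph{levels} $j=0,\dots,J-1$, put
\[
\lambda_j=\frac{2^{-j}}{\sum_{i=0}^{J-1}2^{-i}},\qquad k_j=\Lambda4^{-j}T,\qquad w_{1,j}=\frac1J.
\]
Level $j$ cuts the rounds into $2^j$ consecutive \emph{blocks} of equal length. The rounds are also cut into \emph{epochs} by the test below. Level $j$ holds a copy of $\A_{k_j}$, which is replaced by a fresh copy at the start of each of its blocks and of each epoch. A fair coin decides whether round $t$ is a training round or a following round.
\begin{enumerate}
\item In a \emph{training} round, draw $j$ from $\lambda$, play the next action of the copy at level $j$, and give $Y_t$ to that copy.
\item In a \emph{following} round, draw $j$ from $w_t$ and play an independent sample from the law of that copy's next action. The copy is left unchanged.
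\item In either case, set
\[
\hat\ell_{t,j}=\frac{Y_t\one\{\text{level $j$ is followed}\}}{w_{t,j}/2+\eta},\qquad
w_{t+1,j}=\Big(1-\frac1T\Big)\frac{w_{t,j}e^{-\eta\hat\ell_{t,j}}}{\sum_iw_{t,i}e^{-\eta\hat\ell_{t,i}}}+\frac1{JT}.
\]
\item Let $D_t=2Y_t$ in a training round and $D_t=-2Y_t$ in a following round. End the epoch if $\sum_{r=s}^tD_r\ge4JG$ for some round $s$ of the current epoch.
\end{enumerate}

\begin{lem}\label{lem:recover}
Fix convex functions $f_1,\dots,f_T:\K\to[0,1]$, a point $u\in\K$, and $0\le\tau<T$. Let the random choices of $\mathcal S$ and the bits in rounds $1,\dots,\tau$ take arbitrary fixed values. Suppose that afterwards the random choices are fresh and $Y_t$ has conditional mean $f_t(v_t)$. Then
\[
\E\sum_{t>\tau}\big(f_t(v_t)-f_t(u)\big)\le9JG.
\]
\end{lem}

The second ingredient says that a suboptimal mean produces a random observation. Let $\sigma=T^{-3}$. Let $[y]$ be the result of clipping $y$ to the interval from $-3$ to $3$ and rounding down to a multiple of $T^{-5}$. The range $\Y$ of this map has $6T^5+1$ elements. For a standard Gaussian vector $Z$, write
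\[
P_c(y\mid\mu)=\Pr\{[c(\mu+\sigma Z)]=y\}.
\]

\begin{lem}\label{lem:random}
Let $c$ satisfy Assumption~\ref{as:lip}, and let $\mu,u\in\K$. If $c(\mu)>c(u)+1/T$, then $P_c(y\mid\mu)\le7/8$ for every $y\in\Y$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Derivation of the regret bound}

\begin{theorem}\label{th:obl}
Let $n\ge2$ and $T\ge n^2$. There are deterministic maps $M_t:\Y^{t-1}\to\K$, depending only on $n$ and $T$, such that the uncoupled policy
\begin{equation}\label{eq:alg2}
x_t\sim\mathcal N(\mu_t,\sigma^2I),\qquad\mu_t=M_t\big([\hat c_1],\dots,[\hat c_{t-1}]\big)
\end{equation}
satisfies
\[
\E R_u(T)\le C\,n^{3/2}\sqrt T\log^7T
\]
for every $u\in\K$ and every oblivious sequence of costs satisfying Assumption~\ref{as:lip}. The sequence may be chosen with full knowledge of the maps $M_t$.
\end{theorem}

\begin{proof}
We draw the maps at random and show that a single draw works for all cost sequences, as in Newman's reduction of public randomness \cite{New}. A public table is also used in \cite{Gan}, where the players are taught a row index. Here the table is indexed by the observations themselves.

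\emph{Step 1: a policy with shared seeds.} Suppose first that the agents receive a common random seed $\omega_t$ in each round. The seed consists of the random choices of $\mathcal S$ in that round and an independent uniform variable $U_t\in[0,1]$. The agents run $\mathcal S$, let $\mu_t$ be the point of $\X$ nearest to $v_t$, and play $x_t=\mu_t+\sigma Z_t$. They give $\mathcal S$ the bit $Y_t=\one\{U_t\le([\hat c_t]+3)/6\}$.

This bit differs from $\one\{U_t\le f_t(v_t)\}$ with probability at most $(T^{-2}+\sigma\sqrt n+T^{-5})/6\le T^{-2}$. We can therefore couple the run, with failure probability at most $1/T$, to one covered by Lemma~\ref{lem:recover}. Consequently, whatever the seeds and observations of the first $\tau$ rounds are, if the later seeds are fresh then
\begin{equation}\label{eq:suffix}
\E\sum_{t>\tau}\big(c_t(\mu_t)-c_t(u)\big)\le R_*:=54JG+5.
\end{equation}

\emph{Step 2: the table.} A \emph{node} is a string $\mathbf y$ over $\Y$ of length less than $T$. A table $H$ assigns a seed to each node. Setting $\omega_t=H([\hat c_1],\dots,[\hat c_{t-1}])$ in Step 1 gives a policy of the form \eqref{eq:alg2}. For a cost sequence $\mathbf c$ and $u\in\X$, let
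\[
W_H(\mathbf c,u)=\E\sum_t\big(c_t(\mu_t)-c_t(u)\big),
\]
where the expectation is over $Z_1,\dots,Z_T$ only. We draw the entries of $H$ independently from the seed distribution. We claim that for fixed $\mathbf c$, $u$ and $\kappa\in(0,1)$,
\begin{equation}\label{eq:table}
\Pr_H\big\{W_H(\mathbf c,u)>R_*+4+16\log(1/\kappa)\big\}\le\exp\Big(-\frac1{8T^2\kappa}\Big).
\end{equation}

Let $P_H(\mathbf y)$ be the probability that the rounded observations begin with $\mathbf y$. It depends on $H$ only through the entries at proper prefixes of $\mathbf y$. Call $\mathbf y$ \emph{heavy} if $P_H(\mathbf y)>\kappa$. Prefixes of heavy nodes are heavy.

By Lemma~\ref{lem:random}, each round with $c_t(\mu_t)>c_t(u)+1/T$ multiplies the probability of the current node by at most $7/8$. Along any path, at most $1+8\log(1/\kappa)$ such rounds are played from heavy nodes, and each contributes at most $2$. The other rounds contribute at most $1/T$ each. So the rounds played from heavy nodes contribute at most $3+16\log(1/\kappa)$ to $W_H(\mathbf c,u)$.

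Let $\mathcal F$ be the set of nodes of positive probability that are not heavy but whose proper prefixes are all heavy. For $\mathbf y\in\mathcal F$ of length $\tau$, let $Q_{\mathbf y}$ be the expectation of $\sum_{t>\tau}(c_t(\mu_t)-c_t(u))$, given $H$ and given that the path passes through $\mathbf y$. Then
\[
W_H(\mathbf c,u)\le3+16\log(1/\kappa)+\sum_{\mathbf y\in\mathcal F}P_H(\mathbf y)\,Q_{\mathbf y}.
\]

Reveal the entries of $H$ at the heavy nodes in order of length. Whether a node is heavy is determined by entries that have already been revealed. Conditionally on everything revealed, the set $\mathcal F$ and the weights $P_H(\mathbf y)$, $\mathbf y\in\mathcal F$, are fixed, and the other entries are still independent seeds. Each $Q_{\mathbf y}$ is then a function of the entries at $\mathbf y$ and its descendants. These subtrees are disjoint, so the $Q_{\mathbf y}$ are conditionally independent, and $|Q_{\mathbf y}|\le2T$.

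A path reads each entry at most once. Averaging over the entries of a subtree is thus the same as using fresh seeds after round $\tau$. By \eqref{eq:suffix}, the conditional mean of each $Q_{\mathbf y}$ is at most $R_*$. Finally, $\sum_{\mathcal F}P_H(\mathbf y)\le1$ and $\sum_{\mathcal F}P_H(\mathbf y)^2\le\kappa$. Hoeffding's inequality now gives \eqref{eq:table}.

\emph{Step 3: all sequences at once.} Call two costs equivalent if they give the same integers
\[
\lfloor Tc(\mu)\rfloor\quad\text{and}\quad\big\lfloor T^2|\Y|\,P_c(y\mid\mu)\big\rfloor\qquad\text{for all }\mu\in\X,\ y\in\Y.
\]
Under Assumption~\ref{as:lip} there are at most $T^{8|\X|(|\Y|+1)}$ classes. Choose a representative of each. For any table, replacing every $c_t$ by its representative changes the law of the rounded observations by at most $1/(2T)$ in total variation. It changes each summand of $W_H$ by at most $2/T$. So it changes $W_H(\mathbf c,u)$ by at most $4$.

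Let $N$ be the number of pairs consisting of a sequence of representatives and a point $u\in\X$. Then $\log N\le T^{Cn}$. Take $\kappa=1/(16T^2\log N)$, so that $\log(1/\kappa)\le Cn\log T$ and the probability in \eqref{eq:table} is at most $N^{-2}$. By a union bound, some table satisfies
\[
W_H(\mathbf c,u)\le R_*+Cn\log T\qquad\text{for all $\mathbf c$ and all }u\in\X.
\]
Passing from $\mu_t$ to $x_t$, and from $\X$ to $\K$, adds at most $T(\sigma\sqrt n+T^{-2})\le1$. Since $R_*\le Cn^{3/2}\sqrt T\log^7T$, the theorem follows.
\end{proof}

\begin{rem}\label{rem:obl}
The exponent of $T$ in Theorem~\ref{th:obl} is optimal. In \eqref{eq:cost}, take the value of $\epsilon$ for $B=T$ and declare every pair active with $z_{t,j}=0$. The costs then ignore the history. The proof of Lemma~\ref{lem:lower} applies, using only $\Delta_0^2\le32$, and gives regret at least $10^{-6}n\sqrt{T/2}$ for some $\theta$ and some realization of the offsets.
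\end{rem}

\section{Conclusion}\label{sec:conclusion}

For independently randomizing agents in an adaptive environment, the classical rates $n^{1/2}T^{3/4}$ and $L^{1/3}n^{2/3}T^{2/3}$ are limits of the problem itself. Under Assumptions~\ref{as:lip}--\ref{as:range} their minimum is the minimax regret up to constants, and the Gaussian one-point procedure attains it. In an oblivious environment the same agents can reach the rate $\sqrt T$.

Three questions remain open. The bounds in Theorem~\ref{th:bits} differ by a factor $n$, apart from logarithms. The table in Theorem~\ref{th:obl} has exponential size, and an efficient replacement would be of interest. That theorem also needs all agents to observe the same number, so it does not cover independent measurement noise.

\appendix

\section{Supporting Theorems}\label{app:support}

The following is the main theorem of \cite{BJLR}. We have applied it to the ball of radius $\sqrt n$, for which their geometric parameter $M$ equals $n^{-1/2}$, and rescaled that ball to $\K$.

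\begin{theorem}[\cite{BJLR}]\label{th:base}
For every $k\ge1$ and $\delta\in(0,1/2)$ there is a randomized algorithm with actions $v_1,\dots,v_k\in\K$ and the following property. Let each convex $f_i:\K\to[0,1]$ depend on anything that happened before round $i$, but not on the algorithm's randomness in round $i$. Let the algorithm observe $f_i(v_i)+\xi_i$, where $\E\xi_i=0$ and $\E e^{\xi_i^2}\le2$ conditionally on the past, on $f_i$, and on that randomness. Then, with probability at least $1-\delta$,
\[
\sum_{i=1}^kf_i(v_i)-\inf_{u\in\K}\sum_{i=1}^kf_i(u)\le Cn^{3/2}\sqrt k\,\log^5(100kn/\delta).
\]
\end{theorem}

We write $\A_k$ for this algorithm with $\delta=T^{-4}$. We use it only for $k\le T^3$, where the bound is at most $\Gamma\sqrt k$. A bit with mean $f_i(v_i)$ is admissible feedback, since then $\E e^{\xi_i^2}\le1+(e-1)/4$. A copy that is stopped early obeys the same bound, because we may continue it with zero functions. By convention, $\A_k$ plays $0$ after $k$ rounds and wherever it is otherwise undefined.

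We also use Freedman's inequality \cite{Fre}. If martingale differences are bounded by $2$ and their conditional variances sum to at most $V$, then their sum exceeds $\sqrt{2V\Lambda}+2\Lambda$ with probability at most $e^{-\Lambda}$.

\section{Proofs of Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $N^2=10+a^2+(a-b)^2/\rho^2$, so that $F_{\theta,z}^2=N^2-2\theta(a-z)$. Since $(F_{1,z}+F_{-1,z})^2\ge2N^2$,
\[
\Delta_z^2=\frac{16(a-z)^2}{(F_{1,z}+F_{-1,z})^2}\le\frac{8(a-z)^2}{N^2}.
\]
For $|z|\le4$, both $|a-z|$ and $|b-z|$ are at most $|a|+|a-b|+4$. By the Cauchy--Schwarz inequality and $\rho\le1$, this is at most $2N$. Hence $\Delta_z^2\le32$.

Let $d(a,b)=\min\{|a-b|,1\}$. As $N\ge1$, we also have $|a-z|/N\le2d(a,z)$ and $|b-z|/N\le2d(b,z)$. From
\[
(a-z)^2\le(a-b)^2+2(a-z)(b-z)\qquad\text{and}\qquad(a-b)^2\le\rho^2N^2
\]
we obtain
\begin{equation}\label{eq:product}
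\Delta_z^2\le8\rho^2+64\,d(a,z)\,d(b,z).
\end{equation}

Now suppose that $\E_PF_0\le2$. Then $\E_P|a|\le2$ and $\E_P|a-b|\le2\rho$. A median $z$ of $a$ satisfies $|z|\le2\E_P|a|\le4$. Let $Q$ be the product of the marginals of $P$, and let $\beta=\E_Qd(a,b)$. Pinsker's inequality gives $\beta\le2\rho+\sqrt{I/2}$, so $\beta^2\le8\rho^2+I$.

Under $Q$ and given $b$, the point $z$ lies between $a$ and $b$ with probability at least $1/2$. Hence $\E_Qd(b,z)\le2\beta$, and $\E_Qd(a,z)\le3\beta$ by the triangle inequality. By independence and \eqref{eq:product},
\[
\E_Q\Delta_z^2\le8\rho^2+384\beta^2\le3080\rho^2+384I.
\]
Let $p$ and $q$ be densities of $P$ and $Q$ with respect to a common measure. We have $p\le2q+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le I$. Therefore $\E_P\Delta_z^2\le2\E_Q\Delta_z^2+64I\le6200(\rho^2+I)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
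Each $F^{t,j}$ has the form $\sqrt{A+\|M(a,b)-e\|^2}$, where $A\ge1$, $e\in\R^2$, and $M(a,b)=(a,(a-b)/\rho)$. We have $\|M\|^2\le3/\rho^2$. So $F^{t,j}$ is convex, its gradient has norm at most $\sqrt3/\rho$, and its Hessian has norm at most $3/\rho^2$. The pairs involve disjoint coordinates. Hence the last term of \eqref{eq:cost} has gradient of norm at most $\sqrt6\,\epsilon/\rho$ and Hessian of norm at most $6\epsilon/\rho^2$.

The function $\psi$ is convex. Its gradient is $y/\sqrt{1+\|y\|^2}$, where $y$ is $x$ minus its projection onto $\K$. This gradient is bounded by one and is $1$-Lipschitz. Thus $c_t$ is convex and $4\epsilon/\rho$-Lipschitz, with a $7\epsilon/\rho^2$-Lipschitz gradient. Also $|c_t(0)|\le\frac12+\sqrt{18}\,\epsilon$. By \eqref{eq:Phi0}, $\epsilon\le10^{-4}\min\{\rho,L\rho^2\}$, and both assumptions follow. For $\|x\|\ge7$, convexity gives
\[
(x,\nabla c_t(x))\ge c_t(x)-c_t(0)\ge\epsilon\big(\sqrt{37}-1-\sqrt{18}\big)>0.\qedhere
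\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Let $\mathrm P''$ use the kernel $p'_t$ when $h_1+\dots+h_t\le1/32$, and the kernel $p_t$ otherwise. By coupling and Markov's inequality,
\[
\TV(\mathrm P',\mathrm P'')\le\mathrm P'\Big\{\sum_th_t>\tfrac1{32}\Big\}\le\tfrac14.
\]
Let $\tilde h_t=h_t\one\{h_1+\dots+h_t\le1/32\}$ and $\beta_t=1/32-\sum_{s\le t}\tilde h_s\ge0$. Let $A_t$ be the Hellinger affinity between the conditional laws of $(\chi_{t+1},\dots,\chi_T)$ given $\chi_1,\dots,\chi_t$, under $\mathrm P$ and under $\mathrm P''$. Then $A_T=1\ge1-\beta_T$. Suppose that $A_t\ge1-\beta_t$. Since $\beta_t$ does not depend on $\chi_t$,
\[
A_{t-1}\ge(1-\tilde h_t)(1-\beta_t)\ge1-\beta_{t-1}.
\]
So $A_0\ge31/32$, and $\TV(\mathrm P,\mathrm P'')\le\sqrt{1-A_0^2}\le1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recover}]
Let $\ell_{t,j}$ be the mean of $f_t$ under the law of the next action of the copy at level $j$. Put $\ell^\lambda_t=\sum_j\lambda_j\ell_{t,j}$ and $\ell_t^w=\sum_jw_{t,j}\ell_{t,j}$. For $t>\tau$, the conditional mean of $f_t(v_t)$ is $(\ell_t^\lambda+\ell_t^w)/2$, and that of $D_t$ is $\ell^\lambda_t-\ell_t^w$. We first show that, with probability at least $1-CT^{-2}$, the following hold for every level $j$ and every interval $I\subset(\tau,T]$:
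\begin{itemize}
\item[(a)] $\sum_{t\in I}(\ell_{t,j}-f_t(u))\le G$ if $I$ is the whole lifetime of a copy at level $j$;
\item[(b)] $\sum_{t\in I}(\ell_t^w-\ell_{t,j})\le G$;
\item[(c)] $\big|\sum_{t\in I}(D_t-\ell^\lambda_t+\ell^w_t)\big|\le G$.
\end{itemize}

\emph{Proof of (a).} Level $j$ is trained with probability $p_j=\lambda_j/2\in[2^{-j-2},2^{-j-1}]$. Within one of its blocks, the number of its training rounds after $\tau$ is binomial with mean at most $4^{-j}T/2\le k_j/6$. By the Chernoff bound, this number exceeds $k_j$ with probability at most $2^{-k_j}\le T^{-6}$.

A copy started after $\tau$ sees, in its own training rounds, a sequence of the kind allowed in Theorem~\ref{th:base}. Its regret on those rounds is therefore at most $\Gamma\sqrt{k_j}=2^{-j}\Gamma\sqrt{\Lambda T}$, except with probability $T^{-4}$. Next, the variables
\[
p_j\big(\ell_{t,j}-f_t(u)\big)-\one\{\text{level $j$ is trained in round $t$}\}\big(f_t(v_t)-f_t(u)\big)
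\]
are martingale differences, bounded by $2$, with conditional variance at most $p_j$. Consider a fixed interval of length at most $2^{-j}T$. Since $2^{-j}\sqrt T\ge1$, Freedman's inequality bounds their sum over it by $4\Lambda2^{-j}\sqrt T$, except with probability $T^{-10}$. Take a union bound over levels, starting rounds and intervals, and divide by $p_j$. The sum in (a) is then at most $4\Gamma\sqrt{\Lambda T}+16\Lambda\sqrt T\le G$.

\emph{Proof of (b).} Whatever happened earlier, $w_{t,j}\ge1/(JT)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $w_{t,i}\hat\ell_{t,i}\le2$, we get
\[
\log\frac{w_{t+1,j}}{w_{t,j}}\ge-\frac2T-\eta\hat\ell_{t,j}+\eta\sum_iw_{t,i}\hat\ell_{t,i}-\eta^2\sum_i\hat\ell_{t,i}.
\]
Let $X_t=2Y_t\one\{t\text{ is a following round}\}$. Then $\sum_iw_{t,i}\hat\ell_{t,i}=X_t-2\eta\sum_i\hat\ell_{t,i}$. Summing over $I$ gives
\begin{equation}\label{eq:share}
\sum_{t\in I}X_t\le\sum_{t\in I}\hat\ell_{t,j}+3\eta\sum_i\sum_{t\in I}\hat\ell_{t,i}+\frac{2+\log(JT)}\eta.
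\end{equation}
Put $q=w_{t,i}/2$. Since $e^{x/(1+x)}\le1+x$ for $x\ge0$, the conditional mean of $e^{\eta\hat\ell_{t,i}}$ is
\[
1+q\,\ell_{t,i}\big(e^{\eta/(q+\eta)}-1\big)\le1+\eta\ell_{t,i}\le e^{\eta\ell_{t,i}}.
\]
Hence $\sum_I\hat\ell_{t,i}\le\sum_I\ell_{t,i}+\Lambda/\eta$, except with probability $T^{-10}$. The conditional mean of $X_t$ is $\ell_t^w$. By Azuma's inequality, $\sum_I\ell_t^w\le\sum_IX_t+C\sqrt{\Lambda T}$, except with probability $T^{-10}$. With \eqref{eq:share} and a union bound, the sum in (b) is at most $CJ\Lambda\sqrt T\le G$.

Statement (c) follows from Azuma's inequality and a union bound.

Now assume (a)--(c). For an interval $I$, let $r(I)=\sum_{t\in I}\big((\ell_t^\lambda+\ell_t^w)/2-f_t(u)\big)$.

\emph{Epochs that start after $\tau$.} Such an epoch $I$ is the union of at most $2^j$ lifetimes at level $j$. By (a),
\[
\sum_I\big(\ell^\lambda_t-f_t(u)\big)\le\sum_j\lambda_j2^jG\le JG.
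\]
By (b), $\sum_I(\ell^w_t-\ell^\lambda_t)\le G$. Thus $r(I)\le2JG$. Suppose that the epoch is ended by the test, with the interval $[s,t]$. Apply (b) to the rounds of $I$ before $s$, and (c) to $[s,t]$. This gives $\sum_I(\ell_t^w-\ell_t^\lambda)\le2G-4JG$, and so
\[
r(I)\le JG+G-2JG\le0.
\]
Only the last epoch can end without the test. Together, these epochs contribute at most $2JG$.

\emph{The epoch that contains both $\tau$ and $\tau+1$, if there is one.} Let $I$ be its part after $\tau$. Within $\sqrt T$ rounds we reach the start of a block of level $J-1$, unless $I$ has ended. From there, repeatedly take the longest block that starts at the current round, until $I$ is covered. The lengths of these blocks strictly increase, so there are at most $J$ of them. Each meets $I$ in the lifetime of a copy started after $\tau$. By (a) and (b),
\[
\sum_I\big(\ell_t^w-f_t(u)\big)\le\sqrt T+2JG.
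\]
The test did not succeed before the last round of $I$, so $\sum_ID_t\le4JG+2$. By (c), $\sum_I(\ell^\lambda_t-\ell_t^w)\le4JG+2+G$. Hence $r(I)\le6JG$.

The total is at most $8JG$. The failure of (a)--(c) adds at most $C/T$ to the expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $e=(u-\mu)/2$, so that $\|e\|\le1$. Suppose that $\sigma\|Z\|\le1/(4T)$, and put $x=\mu+\sigma Z$. The Lipschitz property gives $c(x+2e)\le c(x)-1/(2T)$. By convexity,
\[
c(x+\sigma e)\le c(x)-\frac\sigma{4T}<c(x)-T^{-5}.
\]
Both points have norm at most $2$, so neither value is clipped. Hence $[c(x+\sigma e)]\ne[c(x)]$.

Fix $y\in\Y$, and let $A=\{\zeta:[c(\mu+\sigma\zeta)]=y\}$. We have shown that $Z$ and $Z+e$ can both lie in $A$ only if $\sigma\|Z\|>1/(4T)$. By Markov's inequality, this has probability at most $4\sqrt n/T^2\le1/4$. Therefore
\[
\Pr\{Z\in A\}+\Pr\{Z+e\in A\}\le5/4.
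\]
By Pinsker's inequality, $\Pr\{Z+e\in A\}\ge\Pr\{Z\in A\}-1/2$. It follows that $\Pr\{Z\in A\}\le7/8$.
\end{proof}

\end{document}
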